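# Information-Theoretic Limits of Learning with a Misspecified Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner rarely holds the prior from which its data were drawn. When it does, the framework of Jeon and Van Roy bounds its excess log-loss from both sides. When it does not, the framework supplies only an upper bound, which charges the learner for the distance between the truth and its models. In this work, we determine how far that bound can be improved. For regression on fixed inputs, the bound can be the square root of the true error, and to leading order it is never larger. For classification, it can be constant while the true error is $O(1/T)$.

We then give a replacement that has a matching lower bound for every prior. It charges only for errors that two independently drawn models have in common. For regression with Gaussian noise, with no assumption on the prior or the model class, our upper and lower bounds agree up to constants and a factor arbitrarily close to two in the noise variance. The factor two is optimal. For iid data with bounded likelihood ratios, they agree up to constants in the error and the sample size. As a consequence, in every Gaussian detection problem, the second moment method applied to a reweighted prior reaches half of the true threshold.

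## 1 Introduction

Machine learning systems rest on beliefs that nobody expects to be correct. A designer fixes an architecture and a distribution over its weights, knowing that the data came from somewhere else. A theory meant to guide these choices must say what a wrong belief costs.

Jeon and Van Roy (2024) develop such a theory around the Bayesian learner. If the prior is correct, they show that a rate-distortion function determines the error within a factor of two. If the prior is misspecified, they bound the error by a misspecification term plus a statistical term, and they derive a scaling law by balancing the two. They give no lower bound in this case, so it is not clear that the learner pays the misspecification term at all.

The difficulty is that a Bayesian learner predicts with an average of models. Each model may be far from the truth while their errors cancel. The cancellation lasts until the data begin to single out individual models, and that time depends on the geometry of the entire prior.

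In this work, we show that *pairs* of models capture this geometry. We define the overlap of two models as the inner product of their errors. The learner's cumulative error is then determined by a two-term tradeoff: the cost of restricting attention to part of the prior, plus the log moment generating function of the overlap within that part. The main contribution is the lower bound, which says that no cancellation among three or more models can do substantially better.

Theorem 7 treats Gaussian noise, and so covers the linear regression and multi-layer perceptron regression processes of Jeon and Van Roy under any prior. Theorem 8 shows that its two scale factors are optimal. Theorem 12 treats iid data with bounded likelihood ratios. Theorems 13 and 14 measure the gap to the earlier bound.

## 2 Related Works

### 2.1 Error of Bayesian Learners

The bound of Jeon and Van Roy refines the index of resolvability of Barron (1998); see also Zhang (2006). Lower bounds are known when the truth is drawn from the learner's prior (Haussler and Opper, 1997; Hafez-Kolahi et al., 2021). They are also known for the worst truth in a class (Yang and Barron, 1999; Mourtada, 2023; Jia et al., 2023). Neither kind determines the error of a given prior against a given truth, which is our subject.

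It is known that a mixture can predict far better than its components. This drives the inconsistency examples of Barron (1998), and Grünwald and van Ommen (2017) call it hypercompression. Masegosa (2020) gives upper bounds that reward diversity among models. We are not aware of an earlier bound that accounts for this effect and has a converse for all priors.

### 2.2 The Second Moment Method

Exponential moments of overlaps are the standard tool for proving that a mixture cannot be detected (Ingster and Suslina, 2003). The tightness of this method has been studied model by model. A loss of a factor two in the signal-to-noise ratio appears in the random energy model (Derrida, 1981) and in several planted problems (Banks et al., 2018; Perry et al., 2020).

The closest general results concern Gaussian multiplicative chaos. Kahane (1985) finds the same factor two for logarithmic kernels. For arbitrary kernels, Shamov (2016) shows that a nondegenerate chaos forces polynomial moments of the kernel after reweighting. We obtain exponential moments, with the optimal exponent. Like Shamov, we find the reweighting by a duality argument in the style of Nikishin and Maurey.

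## 3 A Framework for Learning under Misspecification

### 3.1 Data Generating Process

A parameter $\theta$ is drawn from the true prior on a standard Borel space $\Theta$. Inputs $X_0,X_1,\ldots$ are independent of $\theta$. The history is $H_t=(X_0,Y_1,\ldots,Y_t,X_t)$, and the label $Y_{t+1}$ has distribution $P_t^*$ given $(\theta,H_t)$. The learner has a prior $\mathbb Q$ on $\Theta$ and issues the posterior predictive distribution $\hat Q_t$. The truth need not lie in the support of $\mathbb Q$.

### 3.2 Error

The learner's error is
$$\mathcal L_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\mathbf d_{\rm KL}(P_t^*\|\hat Q_t)\big].$$

Our bounds hold for each value of $\theta$ separately. With $\theta$ fixed, let $\mathbb E_0$ denote expectation over the data, and let $\mathbb E_\nu$ denote expectation when the data are generated by $\nu\in\Theta$ instead. Let $L_\nu$ be the likelihood ratio of $\nu$ to $\theta$ on the first $T$ labels. For a distribution $\rho$ on $\Theta$, set
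$$Z_\rho=\int L_\nu\,\rho(d\nu),\qquad Z=Z_{\mathbb Q},\qquad D=\mathbb E_0[-\ln Z].$$
In all our settings $\mathbb E_0[L_\nu]=1$. The chain rule of KL divergence gives $T\mathcal L_T=\mathbb E[D]$.

### 3.3 Overlap Complexity

An *overlap* is a function $\kappa(\nu,\nu')=\langle g_\nu,g_{\nu'}\rangle$, where the vector $g_\nu$ represents the error of model $\nu$ in a separable Hilbert space.

**Definition 1 (overlap complexity).** *The overlap complexity of $\mathbb Q$ is*
$$\mathcal S(\kappa)=\inf_{\rho\ll\mathbb Q}\left\{\ln\left\|\frac{d\rho}{d\mathbb Q}\right\|_\infty+\ln\iint e^{\kappa(\nu,\nu')}\rho(d\nu)\rho(d\nu')\right\},$$
*where $\rho$ ranges over probability distributions.*

If $\rho$ is $\mathbb Q$ conditioned on a set $A$, the first term is $\ln(1/\mathbb Q(A))$. The second is at most $\sup_{\nu\in A}\|g_\nu\|^2$, and this estimate gives the usual tradeoff between prior mass and approximation error. The second term is far smaller when the errors point in different directions.

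For bounded $\kappa$, each moment $\iint\kappa^k\,d\rho\,d\rho=\|\int g_\nu^{\otimes k}d\rho\|^2$ is nonnegative. Hence $\ln\iint e^{\lambda\kappa}d\rho\,d\rho$ is nonnegative and nondecreasing in $\lambda\ge0$. The same holds for unbounded $\kappa$, by restricting to $\{\|g_\nu\|\le n\}$ and letting $n\to\infty$. With these cutoffs the infimum can be taken over a countable family, so $\mathcal S$ is measurable in $\theta$ and the inputs.

## 4 Requisite Results

Let $\gamma=\mathcal N(0,I_T)$, and let $W_2$ be the quadratic Wasserstein distance. We use two standard inequalities.

- **Donsker–Varadhan.** For distributions $\mu,\mu'$ and $u\ge0$, we have $\int u\,d\mu\le\mathbf d_{\rm KL}(\mu\|\mu')+\ln\int e^u d\mu'$.
- **Talagrand (1996).** For all $\mu$ and $v\in\mathbb R^T$, we have $W_2^2(\mu,\mathcal N(v,I))\le2\,\mathbf d_{\rm KL}(\mu\|\mathcal N(v,I))$.

Our upper bounds use reverse hypercontractivity to control an expected logarithm, as in Liu et al. (2020).

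**Lemma 2 (reverse hypercontractivity).** *Let $p\in(0,1)$. The inequality $\mathbb E_0[\ln\mathsf Nf]\ge\frac1p\ln\mathbb E_0[f^p]$ holds in each of the following cases.*

1. *The data have law $\gamma$, the function $f\ge0$ is integrable, and $\mathsf Nf(y)=\int f(\sqrt{1-p}\,y+\sqrt p\,w)\,\gamma(dw)$.*
2. *The data are iid, the function $f\ge0$ is bounded, and $\mathsf N$ averages over resampling each observation independently with probability $p$.*

*Proof.* The first case is due to Borell (1982). The second is due to Mossel et al. (2013), and we include a proof that applies to general spaces.

Let $s=1-p$ and $h(x)=\ln(sx+p)+p(x-1)-(x^p-1)/p$. Then $h(1)=0$ and $h'(x)=s/(sx+p)+p-x^{-s}$. For $x<1$, the inequality $sx+p\ge x^s$ gives $h'(x)\le0$. For $x>1$, we have $h'(x)\ge s/x+p-x^{-s}\ge0$. Thus $h\ge0$.

For one observation, normalize so that $\mathbb E_0[f]=1$. Then
$$\mathbb E_0[\ln(sf+p)]\ge(\mathbb E_0[f^p]-1)/p\ge\ln\|f\|_p.$$
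For more observations, write $f=f(y,z)$ with $z$ the last one. Then
$$\mathbb E_0[\ln\mathsf Nf]\overset{(a)}\ge\mathbb E_z\ln\|\mathsf N_zf\|_{L^p(y)}\overset{(b)}\ge\mathbb E_z\ln\mathsf N_z\|f\|_{L^p(y)}\overset{(c)}\ge\ln\|f\|_p,$$
where $(a)$ is the induction hypothesis, $(b)$ is concavity of $\|\cdot\|_p$ on nonnegative functions, and $(c)$ is the case of one observation. ∎

**Lemma 3 (second moments upper bound error).** *In either case of Lemma 2, if $Z_\rho=\mathsf Nf$ and $\mathbb E_0[f]=1$, then*
$$D\le\ln\left\|\frac{d\rho}{d\mathbb Q}\right\|_\infty+\frac{1-p}{p}\ln\mathbb E_0[f^2].$$

*Proof.* We have $Z\ge Z_\rho/\|d\rho/d\mathbb Q\|_\infty$. Hölder's inequality gives $1=\mathbb E_0[f]^{2-p}\le\mathbb E_0[f^p]\,\mathbb E_0[f^2]^{1-p}$. Now apply Lemma 2. ∎

Our lower bounds begin with the part of the mixture that resembles the truth. Define
$$\phi=\min\{1,1/Z\},\qquad\alpha_\nu=\mathbb E_\nu[\phi],\qquad\alpha=\int\alpha_\nu\,d\mathbb Q=\mathbb E_0[\min\{Z,1\}],\qquad m=\ln\frac1\alpha.$$
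The number $\alpha$ is the smallest sum of error probabilities in a test between the truth and the mixture.

**Lemma 4 (error upper bounds the testing exponent).** *We have $m\le D+\ln2$.*

*Proof.* This is the inequality of Bretagnolle and Huber (1979). Since $\min\{Z,1\}\ge Z/(1+Z)$, two applications of Jensen's inequality give $\ln\alpha\ge\mathbb E_0[\ln Z]-\mathbb E_0[\ln(1+Z)]\ge-D-\ln2$. ∎

## 5 Learning with Gaussian Noise

### 5.1 Data Generating Process

Each parameter $\nu$ specifies a real function $f_\nu$, jointly measurable in $\nu$ and the input. The label $Y_{t+1}$ is $f_\theta(X_t)$ plus $\mathcal N(0,\sigma^2)$ noise. The noise is iid and independent of $\theta$ and the inputs. The inputs may depend on one another arbitrarily, and the functions may be unbounded.

In this section we fix the inputs as well as $\theta$. Define
$$y=\left(\frac{Y_{t+1}-f_\theta(X_t)}\sigma\right)_{t<T},\qquad g_\nu=\left(\frac{f_\nu(X_t)-f_\theta(X_t)}\sigma\right)_{t<T},\qquad\kappa(\nu,\nu')=\langle g_\nu,g_{\nu'}\rangle.$$
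Then $y\sim\gamma$ under the truth, $y\sim\mathcal N(g_\nu,I)$ under $\nu$, and $L_\nu=\exp(\langle g_\nu,y\rangle-\|g_\nu\|^2/2)$. Multiplying $\kappa$ by $\lambda$ amounts to dividing the noise variance by $\lambda$.

### 5.2 Preliminary Results

The error $D$ is a divergence with the truth as its first argument. We first reverse the arguments, at the price of reweighting the prior and slightly weakening the signal.

**Lemma 5 (reversing the divergence).** *Let $\rho_0(d\nu)=\alpha_\nu\mathbb Q(d\nu)/\alpha$. Then $d\rho_0/d\mathbb Q\le e^m$, and for all $\epsilon\in(0,1)$,*
$$\mathbf d_{\rm KL}\left(\int\mathcal N(\sqrt{1-\epsilon}\,g_\nu,I)\,\rho_0(d\nu)\ \Big\|\ \gamma\right)\le\frac{4(1-\epsilon)}\epsilon\,m.$$

*Proof.* The density bound follows from $0<\alpha_\nu\le1$. Let $\mu_\nu$ have density $\phi/\alpha_\nu$ with respect to $\mathcal N(g_\nu,I)$, and set
$$\mu=\int\mu_\nu\,d\rho_0,\qquad\bar\mu=\int\mathcal N(g_\nu,I)\,d\rho_0.$$
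The density of $\mu$ with respect to $\gamma$ is $\phi Z/\alpha\le e^m$. Talagrand's inequality therefore gives $W_2^2(\mu,\gamma)\le2m$. Moreover,
$$W_2^2(\mu,\bar\mu)\overset{(a)}\le\int W_2^2(\mu_\nu,\mathcal N(g_\nu,I))\,d\rho_0\overset{(b)}\le2\int\ln\frac1{\alpha_\nu}\,d\rho_0\overset{(c)}\le2\ln\int\frac{d\rho_0}{\alpha_\nu}=2m,$$
where $(a)$ is joint convexity of $W_2^2$, $(b)$ is Talagrand's inequality together with $\phi\le1$, and $(c)$ is Jensen's inequality.

By the triangle inequality, there is a coupling of $U\sim\bar\mu$ and $U'\sim\gamma$ with $\mathbb E\|U-U'\|^2\le8m$. Multiply each by $\sqrt{1-\epsilon}$ and add independent $\mathcal N(0,\epsilon I)$ noise. This produces the two distributions in the statement. By joint convexity of KL divergence, their divergence is at most $(1-\epsilon)\mathbb E\|U-U'\|^2/(2\epsilon)$. ∎

The next lemma is the central step. A large second moment does not usually imply a large divergence, because it may come from rare outcomes of the noise. We remove this possibility by adding *imaginary* noise. The total noise becomes invariant under complex rotations, so it cannot lower the expected log-modulus of an analytic statistic. Its variance also doubles, which is the source of the factor two. The statistics we use belong to the Hilbert space of Bargmann (1961).

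**Lemma 6 (divergence upper bounds a second moment).** *Let $\nu\mapsto v_\nu\in\mathbb R^T$ be measurable, let $\rho_0$ be any distribution on $\Theta$, and let $\Delta=\mathbf d_{\rm KL}(\int\mathcal N(v_\nu,I)\,d\rho_0\,\|\,\gamma)$. Then*
$$\inf_{\rho\le2\rho_0}\ \ln\iint e^{\langle v_\nu,v_{\nu'}\rangle/2}\,d\rho\,d\rho\ \le\ 2\Delta+2\ln2.$$

*Proof.* Assume $\Delta<\infty$. Let $\mathcal F$ be the real Hilbert space spanned by vectors $(e_v)_{v\in\mathbb R^T}$ with $\langle e_v,e_{v'}\rangle=e^{\langle v,v'\rangle/2}$. For a finite combination $F=\sum_jc_je_{u_j}$ of unit norm, define the entire function
$$\Phi(z)=\sum_jc_j\exp(u_j^\top z/2),\qquad z\in\mathbb C^T.$$
For real $v$ we have $\Phi(v)=\langle F,e_v\rangle$. Let $\zeta=N+iW$, where $N,W\sim\gamma$ are independent. Then
$$\mathbb E|\Phi(\zeta)|^2=\sum_{j,k}c_jc_k\exp\left(\frac{\|u_j+u_k\|^2-\|u_j-u_k\|^2}8\right)=\|F\|^2=1.$$

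For an entire function $h$ of one variable, $\ln(1+|h|^2)$ has Laplacian $4|h'|^2/(1+|h|^2)^2\ge0$. Its value at zero is therefore at most its average over the unit circle. Apply this to $h(\omega)=\Phi(v+\omega\zeta)$. Since $\omega\zeta$ has the law of $\zeta$ whenever $|\omega|=1$,
$$\ln(1+\Phi(v)^2)\le\mathbb E\ln(1+|\Phi(v+\zeta)|^2).$$
It follows that
$$\int\ln\left(1+\langle F,e_{v_\nu}\rangle^2\right)d\rho_0\le\int\mathbb E\ln\left(1+|\Phi(v_\nu+N+iW)|^2\right)d\rho_0\overset{(a)}\le\Delta+\ln2,$$
where $(a)$ is the Donsker–Varadhan inequality for the law of $(v_\nu+N,W)$ against $\gamma\otimes\gamma$. By Fatou's lemma, the bound on the left side extends to every unit vector $F\in\mathcal F$. With $M=2e^\Delta$, Markov's inequality gives
$$\rho_0\big(|\langle F,e_{v_\nu}\rangle|>M\big)\le\frac{\Delta+\ln2}{\ln(1+M^2)}<\frac12.\tag{1}$$

Let $\mathcal C$ be the set of vectors $\int e_{v_\nu}d\rho$, where $\rho\le2\rho_0$ is a distribution under which $\|v_\nu\|$ is bounded. This set is nonempty and convex. Let $F_0$ be the point of least norm in its closure. We claim that $\|F_0\|\le M$.

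Suppose $F_0\ne0$, and let $F=F_0/\|F_0\|$. Every $c\in\mathcal C$ satisfies $\langle F,c\rangle\ge\|F_0\|$. By (1), for large $n$ the set $\{|\langle F,e_{v_\nu}\rangle|\le M,\ \|v_\nu\|\le n\}$ has $\rho_0$-probability at least $1/2$. Conditioning $\rho_0$ on this set produces $c\in\mathcal C$ with $\langle F,c\rangle\le M$, which proves the claim.

Finally, $\|\int e_{v_\nu}d\rho\|^2$ is the double integral in the statement, so its infimum is at most $M^2$. ∎

### 5.3 Main Results

**Theorem 7 (Gaussian noise error bounds).** *For every prior $\mathbb Q$, every $\theta$, all inputs, and all $\epsilon\in(0,1)$,*
$$\frac\epsilon8\,\mathcal S\left(\frac{1-\epsilon}2\,\kappa\right)-1\ \le\ D\ \le\ \frac1\epsilon\,\mathcal S\big((1+\epsilon)\kappa\big).$$
*Taking expectations over $\theta$ and the inputs bounds $T\mathcal L_T$ from both sides.*

*Proof.* For the upper bound, fix $\rho$, set $\lambda=1+\epsilon$ and $p=1-1/\lambda$, and let
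$$f(y)=\int\exp\big(\sqrt\lambda\langle g_\nu,y\rangle-\lambda\|g_\nu\|^2/2\big)\,d\rho.$$
Gaussian integration gives $\mathsf Nf=Z_\rho$, $\mathbb E_0[f]=1$, and $\mathbb E_0[f^2]=\iint e^{\lambda\kappa}d\rho\,d\rho$. Apply Lemma 3 with $(1-p)/p=1/\epsilon\ge1$, and minimize over $\rho$.

For the lower bound, apply Lemma 6 with $v_\nu=\sqrt{1-\epsilon}\,g_\nu$ and the distribution $\rho_0$ of Lemma 5. Every $\rho\le2\rho_0$ has $d\rho/d\mathbb Q\le2e^m$, so
$$\mathcal S\left(\frac{1-\epsilon}2\kappa\right)\le m+\ln2+\frac{8(1-\epsilon)}\epsilon m+2\ln2\le\frac8\epsilon m+3\ln2.\tag{2}$$
The result follows from Lemma 4 and the inequality $\frac{11}8\ln2<1$. ∎

The overlap is scaled by almost $1/2$ in the lower bound and by almost $1$ in the upper bound. Neither scale can be improved, whatever constants are placed outside $\mathcal S$.

**Theorem 8 (both scales are optimal).** *For every $\lambda>1/2$, there is a sequence of problems with $\mathcal S(\lambda\kappa)\to\infty$ and $D/\mathcal S(\lambda\kappa)\to0$. For every $\lambda\in(0,1)$, there is a sequence with $D\to\infty$ and $\mathcal S(\lambda\kappa)/D\to0$.*

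*Proof.* Any distribution of $g_\nu$ on $\mathbb R^T$ arises from linear regression with $\theta=0$ and the standard basis vectors as inputs.

For the first claim we use the random energy model. Let $g_\nu$ be $\sqrt{2\ln T}$ times a uniformly chosen basis vector. Every $\rho$ satisfies
$$\iint e^{\lambda\kappa}d\rho\,d\rho\ge T^{2\lambda}\sum_\nu\rho(\nu)^2\ge T^{2\lambda-1},$$
so $\mathcal S(\lambda\kappa)\ge(2\lambda-1)\ln T$. Keeping only the largest term of $Z$ gives
$$D\le2\ln T-\sqrt{2\ln T}\ \mathbb E_0\big[\max_ty_t\big]=o(\ln T).$$

For the second claim, let the coordinates of $g_\nu$ be independent, equal to $\sqrt b$ with probability $q=T^{-1/3}$ and to zero otherwise. The choice $\rho=\mathbb Q$ gives $\mathcal S(\lambda\kappa)\le Tq^2(e^{\lambda b}-1)$. With $\ell=e^{\sqrt b\,y_0-b/2}-1$, we have $D=T\,\mathbb E_0[q\ell-\ln(1+q\ell)]$. The integrand is nonnegative, so Fatou's lemma gives
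$$\liminf_{T\to\infty}\frac D{Tq^2}\ge\frac{\mathbb E_0[\ell^2]}2=\frac{e^b-1}2.$$
Let $T\to\infty$ and then $b\to\infty$. ∎

Inequality (2) also shows that the second moment method never misses a detection threshold by more than a factor of two.

**Corollary 9 (detection thresholds).** *Consider any sequence of problems of testing $\gamma$ against $\int\mathcal N(g_\nu,I)\,d\mathbb Q$. If $\mathcal S(\kappa)$ stays bounded, no test has vanishing error probabilities. If $\mathcal S(\lambda\kappa)\to\infty$ for some fixed $\lambda\in(0,1/2)$, some test does.*

*Proof.* The first claim is the usual second moment argument. For every $\rho$, the Cauchy–Schwarz inequality gives
$$\left\|\frac{d\rho}{d\mathbb Q}\right\|_\infty\alpha\ \ge\ \mathbb E_0\left[\frac{Z_\rho}{1+Z_\rho}\right]\ \ge\ \frac1{1+\mathbb E_0[Z_\rho^2]}.$$
Hence $m\le\mathcal S(\kappa)+\ln2$. For the second claim, (2) gives $\alpha\to0$. ∎

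> **Summary**
> - With Gaussian noise, overlap complexity bounds the error of every prior from both sides.
> - The bounds differ by a factor arbitrarily close to two in the noise variance, and two is optimal.

## 6 Learning from iid Data

### 6.1 Data Generating Process

We now allow any type of label. Under parameter $\nu$, the pairs $(X_t,Y_{t+1})$ are iid with law $P_\nu$ on a standard Borel space. We fix $\theta$ but no longer fix the inputs. We assume that for some $B\ge2$ and $\mathbb Q$-almost every $\nu$,
$$\frac1B\le\frac{dP_\nu}{dP_\theta}\le B.\tag{3}$$
This includes classification over finitely many labels with bounded logits, for any architecture. Define
$$\ell_\nu=\frac{dP_\nu}{dP_\theta}-1,\qquad\kappa(\nu,\nu')=\int\ell_\nu\ell_{\nu'}\,dP_\theta.$$
This overlap concerns a single observation, so it does not depend on $T$. Since $\int\ell_\nu^2\,dP_\theta\le B-1$, we have $|\kappa|\le B$.

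### 6.2 Preliminary Results

Rotation invariance is no longer available. Instead, we bound each moment of the overlap with a statistic that is linear in each of several independent blocks of data. Added Gaussian noise prevents this statistic from often being much smaller than its mean. We use the convention $0^{-1/2}=\infty$.

**Lemma 10 (negative moment bound).** *Let $a\in\mathbb R$ and $\tau\ge0$. If $\mathbb E[\xi^2]\le\tau^2$ and $W\sim\mathcal N(0,1)$ is independent of $\xi$, then*
$$\mathbb E|a+\xi+\tau W|^{-1/2}\le5|a|^{-1/2}.$$

*Proof.* The case $\tau=0$ is trivial, so rescale to $\tau=1$. If $0\le q\le1/2$ and $\int q\le1$, then for all $b$,
$$\int|x+b|^{-1/2}q(x)\,dx\le\frac12\int_{-1}^1|x|^{-1/2}dx=2.$$
Both the standard normal density and its product with $|x|^{1/2}$ satisfy these conditions.

Let $R=a+\xi+W$. Divide the inequality $|a|^{1/2}\le|R|^{1/2}+|\xi|^{1/2}+|W|^{1/2}$ by $|R|^{1/2}$, and integrate over $W$ first. This gives $|a|^{1/2}\,\mathbb E|R|^{-1/2}\le1+2\,\mathbb E|\xi|^{1/2}+2\le5$. ∎

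**Lemma 11 (overlap moment bound).** *Let $\rho(d\nu)$ be proportional to $\alpha_\nu^5\,\mathbb Q(d\nu)$. Then $d\rho/d\mathbb Q\le e^{5m}$, and for all integers $k\ge1$,*
$$\iint\kappa^k\,d\rho\,d\rho\le e^{5m}\left(\frac{1875Bk}T\right)^k.$$

*Proof.* Jensen's inequality gives $\int\alpha_\nu^5\,d\mathbb Q\ge\alpha^5$, and the density bound follows. For $k>T$, the moment bound follows from $|\kappa|\le B$. Assume $k\le T$, and choose $k$ disjoint blocks, each of $n=\lfloor T/k\rfloor\ge T/(2k)$ observations.

Let $\psi=(\psi_1,\ldots,\psi_J)$ be the first $J$ elements of an orthonormal basis for the mean-zero functions in $L^2(P_\theta)$. Let $a_\nu=\int\psi\,dP_\nu$, which lists the corresponding coordinates of $\ell_\nu$. With independent $W_j\sim\mathcal N(0,I_J)$, define
$$V_j=\frac1{\sqrt n}\sum_{t\in\text{block }j}\psi(X_t,Y_{t+1})+\sqrt B\,W_j,\qquad F=\int a_\nu^{\otimes k}\,d\rho,\qquad G=\langle F,V_1\otimes\cdots\otimes V_k\rangle.$$
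Under the truth, the $V_j$ are independent and centered, with covariance $(1+B)I$. Hence $\mathbb E_0[G^2]=(1+B)^k\|F\|^2$.

Now let the data be generated by $\nu$. For $0\le j\le k$, put
$$G_j=\big\langle F,\ V_1\otimes\cdots\otimes V_j\otimes(\sqrt n\,a_\nu)^{\otimes(k-j)}\big\rangle.$$
Given $V_1,\ldots,V_{j-1}$, we have $G_j=\langle u,V_j\rangle$ for a fixed vector $u$. Thus $G_j$ is the sum of $G_{j-1}$, a centered sampling error, and an independent Gaussian of variance $B\|u\|^2$. By (3), the sampling error has variance at most $\int\langle u,\psi\rangle^2dP_\nu\le B\|u\|^2$. Applying Lemma 10 once for each block gives
$$\mathbb E_\nu|G|^{-1/2}\le5^k|G_0|^{-1/2}.$$

If $G_0\neq0$, Hölder's inequality and $\phi\le1$ give $\alpha_\nu^5\le\mathbb E_\nu[\phi G^2]\,(\mathbb E_\nu|G|^{-1/2})^4$. Therefore, in all cases,
$$\alpha_\nu^5\,n^k\langle F,a_\nu^{\otimes k}\rangle^2\le625^k\,\mathbb E_\nu[\phi G^2].\tag{4}$$
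It follows that
$$\|F\|^4\overset{(a)}\le\int\langle F,a_\nu^{\otimes k}\rangle^2d\rho\overset{(b)}\le e^{5m}\left(\frac{625}n\right)^k\mathbb E_0[Z\phi G^2]\overset{(c)}\le e^{5m}\left(\frac{625(1+B)}n\right)^k\|F\|^2,$$
where $(a)$ is Jensen's inequality, $(b)$ integrates (4) against $\mathbb Q$, and $(c)$ uses $Z\phi\le1$.

We have $625(1+B)/n\le1875Bk/T$. As $J$ increases, $\|F\|^2=\iint\langle a_\nu,a_{\nu'}\rangle^kd\rho\,d\rho$ tends to $\iint\kappa^kd\rho\,d\rho$ by dominated convergence. The result follows. ∎

### 6.3 Main Result

**Theorem 12 (iid error bounds).** *For every prior $\mathbb Q$ and every $\theta$ satisfying (3), and for all $T$,*
$$\frac1{10}\,\mathcal S\left(\frac{T}{10^4B}\,\kappa\right)-1\ \le\ D\ \le\ B\,\mathcal S(4T\kappa).$$

*Proof.* For the upper bound, fix $\rho$ and set $p=1/B$ and $s=1-p\ge1/2$. By (3), $1+\ell_\nu/s\ge0$. Let
$$f=\int\prod_{t<T}\left(1+\frac{\ell_\nu(X_t,Y_{t+1})}s\right)d\rho.$$
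Then $\mathsf Nf=Z_\rho$, $\mathbb E_0[f]=1$, and $\mathbb E_0[f^2]=\iint(1+\kappa/s^2)^Td\rho\,d\rho$. Since $0\le1+\kappa/s^2\le e^{\kappa/s^2}$, Lemma 3 and the monotonicity noted in Section 3.3 give
$$D\le\ln\left\|\frac{d\rho}{d\mathbb Q}\right\|_\infty+(B-1)\ln\iint e^{4T\kappa}\,d\rho\,d\rho.\tag{5}$$

For the lower bound, take $\rho$ from Lemma 11 and let $\lambda=T/(10^4B)$. Since $k^k/k!\le e^k$,
$$\iint e^{\lambda\kappa}\,d\rho\,d\rho\le e^{5m}\sum_{k\ge0}\left(\frac{1875e}{10^4}\right)^k\le e^{5m+1}.$$
Hence $\mathcal S(\lambda\kappa)\le10m+1$, and Lemma 4 completes the proof. ∎

We have not optimized the numerical constants, but the lower bound must lose a factor of order $B$. To see this, let $\mathbb Q$ be a point mass whose likelihood ratio equals $B$ on an event of small probability $q$ and is constant elsewhere. As $q\to0$, we have $D\sim Tq(B-1-\ln B)$, while $\mathcal S(T\kappa)\sim Tq(B-1)^2$.

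> **Summary**
> - For iid data with bounded likelihood ratios, one function $\lambda\mapsto\mathcal S(\lambda\kappa)$ describes the error at all horizons.
> - The description is exact up to constants in the cumulative error and the sample size.

## 7 Comparisons to the Rate-Distortion Bound

In their Section 9.1, Jeon and Van Roy bound $\mathcal L_T$ by
$$\mathcal B_T=\inf_{\theta^\dagger}\left\{\frac1T\sum_{t<T}\mathbb E\big[\mathbf d_{\rm KL}(P_t^*\|P_t^\dagger)\big]+\frac{\mathbf d_{\rm KL}(\mathbb P(\theta^\dagger\in\cdot)\|\mathbb Q)}T+\inf_{\epsilon\ge0}\left(\frac{\mathbb H^\dagger_{\epsilon,T}(\theta^\dagger)}T+\epsilon\right)\right\}.$$
Here $\theta^\dagger$ is a random parameter whose law is equivalent to $\mathbb Q$, and $P_t^\dagger$ is the prediction of that model. As in all of their applications, we take $\theta^\dagger$ to be independent of the data given $\theta$.

The rate-distortion function $\mathbb H^\dagger_{\epsilon,T}$ is the infimum of $\mathbb I(\theta^\dagger;\tilde\theta)$ over variables $\tilde\theta$ that add no predictive information to $\theta$ and satisfy $\sum_{t<T}\mathbb I(Y_{t+1};\theta^\dagger|\tilde\theta,H_t)\le T\epsilon$. The choice $\tilde\theta=\theta$ shows that the last term of $\mathcal B_T$ lies between $0$ and $\mathbb I(\theta^\dagger;\theta)/T$.

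### 7.1 Regression

Under Gaussian noise, errors that cancel in the mean still inflate the predictive variance. This limits how loose $\mathcal B_T$ can be.

**Theorem 13 (square-root gap).** *For Gaussian noise and deterministic inputs,*
$$\mathcal B_T\le\sqrt{\mathcal L_T}+2\mathcal L_T.$$
*For every $T$, there are linear regression problems along which $\mathcal L_T\to0$ and $\mathcal B_T/\sqrt{\mathcal L_T}\to1$.*

*Proof.* Let $R=-\ln\int e^{-\|g_\nu\|^2/2}d\mathbb Q$. Given $\theta$, draw $\theta^\dagger$ with density $e^{R-\|g_\nu\|^2/2}$ with respect to $\mathbb Q$. Then
$$T\mathcal B_T\le\mathbb E\left[\tfrac12\|g_{\theta^\dagger}\|^2+\mathbf d_{\rm KL}(\mathbb P(\theta^\dagger\in\cdot|\theta)\|\mathbb Q)\right]=\mathbb E[R].$$
For all $\tau>0$,
$$\begin{aligned}-D&\overset{(a)}\le\frac{\tau T}2+\ln\mathbb E_0\big[Ze^{-\tau\|y\|^2/2}\big]\\&=\frac T2\big(\tau-\ln(1+\tau)\big)+\ln\int\exp\left(-\frac\tau{1+\tau}\frac{\|g_\nu\|^2}2\right)d\mathbb Q\\&\overset{(b)}\le\frac{T\tau^2}4-\frac\tau{1+\tau}R,\end{aligned}$$
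where $(a)$ is Jensen's inequality, and $(b)$ uses $\tau-\ln(1+\tau)\le\tau^2/2$ and concavity of $x\mapsto x^{\tau/(1+\tau)}$. Thus $\mathcal B_T\le(1+1/\tau)(\mathcal L_T+\tau^2/4)$. Let $\tau\to2\sqrt{\mathcal L_T}$.

For the example, use the standard basis vectors as inputs, with $\theta=0$ and $\mathbb Q=\mathcal N(0,v\sigma^2I_T)$. By the Gibbs variational principle, the first two terms of $\mathcal B_T$ sum to at least $R/T$. Hence
$$\mathcal B_T=\frac12\ln(1+v),\qquad\mathcal L_T=\frac12\left(\ln(1+v)-\frac v{1+v}\right).$$
As $v\to0$, these are asymptotic to $v/2$ and $v^2/4$. ∎

### 7.2 Classification

For classification there is no such limit. We consider a learner whose prior is correct except for one spurious unit.

Let $X=(X',X'')$, where $X''\sim\mathcal N(0,I_d)$ is independent of $X'$ and $d\ge2$. Labels take values $\pm1$ and have conditional mean $f_\theta(X')$. Here $\theta$ is discrete with entropy $\mathbb H(\theta)$, and $|f_\theta|\le1/2$. The learner believes that the conditional mean is
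$$f_\vartheta(X')+\tfrac14\operatorname{sign}(w^\top X''),$$
where $\vartheta$ has the law of $\theta$, and $w$ is independent and uniform on the unit sphere. The truth corresponds to $w=0$.

**Theorem 14 (spurious unit error bounds).** *There is a universal constant $c>0$ such that, for all $T$ and $d\ge2$,*
$$c\min\left\{\frac Td,1\right\}-\frac1T\ \le\ \mathcal L_T\ \le\ \frac{\mathbb H(\theta)}T+2\min\left\{\frac Td,1\right\},\qquad\text{whereas}\qquad\mathcal B_T\ge\frac1{32}.$$

*Proof.* Let $\delta_\nu$ be the difference between the conditional means under $\nu=(\vartheta,w)$ and under the truth. The spurious unit is centered and independent of $X'$, so $\mathbb E_0[\delta_\nu^2]\ge1/16$. By Pinsker's inequality, the first term of $\mathcal B_T$ is at least $1/32$.

Condition (3) holds with $B=6$, and
$$\kappa(\nu,\nu')=\mathbb E_0\left[\frac{\delta_\nu\delta_{\nu'}}{1-f_\theta^2}\right]=\kappa_0(\vartheta,\vartheta')+\kappa_1(w,w'),\qquad\kappa_1=c_\theta\,\frac2\pi\arcsin(w^\top w').$$
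Here $\kappa_0$ is an overlap with $\kappa_0(\theta,\theta)=0$, and $c_\theta\in[1/16,1/12]$.

Let $\Lambda(\lambda)=\ln\mathbb E[e^{\lambda\kappa_1}]$ for independent uniform $w,w'$. The kernel $(e^{\lambda\kappa_0}-1)e^{\lambda\kappa_1}$ is positive semidefinite, so deleting $\kappa_0$ can only decrease $\iint e^{\lambda\kappa}d\rho\,d\rho$. The kernel $e^{\lambda\kappa_1}$ is positive semidefinite and rotation invariant, so the uniform distribution minimizes its double integral. Hence $\mathcal S(\lambda\kappa)\ge\Lambda(\lambda)$.

Apply the lower bound of Theorem 12, and apply (5) with $\rho$ equal to $\mathbb Q$ conditioned on $\vartheta=\theta$. This gives
$$\frac1{10}\Lambda\left(\frac T{6\cdot10^4}\right)-1\ \le\ D\ \le\ \ln\frac1{\mathbb Q(\vartheta=\theta)}+5\Lambda(4T).\tag{6}$$

It remains to estimate $\Lambda$. Let $h_d(t)=\ln\mathbb E[\cosh(t\,w^\top w')]$. Symmetry and the inequalities $|q|\le|\arcsin q|\le\pi|q|/2$ give
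$$h_d\left(\frac\lambda{8\pi}\right)\le\Lambda(\lambda)\le h_d\left(\frac\lambda{12}\right).$$
The derivative $h_d'$ is the ratio of modified Bessel functions $I_{d/2}/I_{d/2-1}$. Their three-term recurrence reads $1/h_d'(t)=d/t+h_{d+2}'(t)$. These derivatives lie in $[0,1]$, so $t/(d+t)\le h_d'(t)\le\min\{t/d,1\}$. Integrating,
$$\frac{t^2}{2(d+t)}\le h_d(t)\le\min\left\{\frac{t^2}{2d},\,t\right\}.$$
Substitute these estimates into (6) and take expectations over $\theta$. ∎

When $d\ge T^2$, the error is at most $(\mathbb H(\theta)+2)/T$, although every model the learner considers has error at least $1/32$. The cost of misspecification grows with the amount of data. It reaches the order charged by $\mathcal B_T$ only when $T$ is of order $d$.

> **Summary**
> - For regression on fixed inputs, a small rate-distortion bound can at best be improved to its square.
> - For classification, the bound can exceed the true error by a factor of order $T$.

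## 8 Conclusion

**Summary.** The error of a misspecified Bayesian learner is governed by the errors its models share. Overlap complexity measures these shared errors and gives matching upper and lower bounds for every prior in the two settings we studied. Under Gaussian noise, the remaining factor of two is the exact worst-case price of looking only at pairs through this functional.

**Future Research.** Theorem 12 does not cover unbounded logits or autoregressive data. In particular, it does not apply directly to the logistic network that Jeon and Van Roy use to derive their scaling law. Extending it to these settings will likely require truncating the likelihood ratios. It would also be useful to evaluate overlap complexity for deep network priors, to learn when a small network's limitations begin to affect its predictions.
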